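# Ternary Kernels Cost Two Bits per Weight on a Binary Crossbar

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much binary crossbar is needed to support every $\{-1,0,1\}$-valued convolution kernel. For $P$ inputs and kernels with $k$ entries, $P+k$ input lines suffice, and on a core with four input-types and strengths $\pm1$ this is optimal to within four lines. Our main result concerns arbitrary codes. A ternary weight holds only $\log_2 3$ bits, yet any code with $2-\varepsilon$ cells per weight needs $\Omega(k/\log k)$ adaptive crossbar reads to produce one output spike. Up to a constant, that many reads recover the entire kernel, whereas at two cells per weight one read is enough.

## 1 Introduction

A TrueNorth core [1] multiplies its input by a matrix held in an array of binary cells. Esser et al. [2] run ternary convolutional networks on such cores by sending each input along two lines, one positive and one negative. Appuswamy et al. [3] remove the duplication by training with *symmetric kernels*, whose block Toeplitz convolution matrices need one line per input. The price is that almost all ternary kernels become unavailable.

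This leaves a question between the two designs: **can the factor of two be reduced without giving up any kernels?** Counting leaves room for $\log_2 3\approx1.585$ cells per weight, and ordinary memory attains that rate. Accelerators pack five weights into a byte [4], and the optimal rate is compatible with constant-time access to each weight [5]. When a fraction $p$ of the weights vanish, the layout of Georganas et al. [6] uses $2-p$ bits per weight. All of these codes are unpacked before use, while a crossbar computes on the stored bits themselves.

We show that for the storage of a kernel the answer is no. The code may be arbitrary, the lines may carry arbitrary real signals, and computation outside the crossbar is free. A constant-factor saving still forces nearly linearly many reads per spike. Two savings do survive. The windows of a convolution can share their extra lines, and a constant factor can be saved by abandoning a vanishing fraction of the kernels.

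The closest lower bound we know is Viola's [7]: retrieving any one of $k$ ternary symbols with $t$ bit probes requires $k\log_23+k/2^{O(t)}$ bits of storage. Probe bounds do not apply here, because one crossbar read touches every cell. To our knowledge, only the counting bound was previously available in this setting. Writing a signed matrix as a fixed matrix times a nonnegative one has been studied for analog cells [8]. Binary cells add an obstruction modulo 2, which underlies both of our lower bounds.

Section 2 recalls the weight representation. Section 3 counts the lines needed for convolution, and Section 4 states the main theorem. Section 5 compares the bounds and Section 6 concludes. Complete proofs are in the appendix.

## 2 Binary crossbars

We follow the notation of [3]. A core with $L$ input lines has a binary connectivity matrix $C$, a type vector $g\in\{1,2,3,4\}^L$, and a strength function $s_i$ on $\{1,2,3,4\}$ for each neuron. Its weight matrix is
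$$
M(g,C,\{s_i\})=\begin{bmatrix}s_1(g)&s_2(g)&\cdots\end{bmatrix}\circ C,
$$
where $\circ$ is the entrywise product. As in the networks of [2, 3], strengths are $\pm1$. The entries of $C$ are called *cells*.

An input $X$ has size $n\times n\times m$, and a *ternary kernel* $K$ is an $l\times l\times m$ array over $\{-1,0,1\}$ with $l\le n$. Put $P=n^2m$ and $k=l^2m$. We use stride one and no padding. The convolution matrix $W(K)$ has $P$ rows and one column per window, holding a shifted copy of $K$. Logarithms are to base 2.

There are at most $1920\cdot4^m\cdot2^k$ ternary symmetric kernels [3]. For $l\ge2$ this is an exponentially small fraction of $3^k$.

## 3 Universal front ends

Duplicating the input is one example of a fixed linear map placed before the core. A *front end* consists of a real $P\times L$ matrix $E$ and a type vector $g$. Line $j$ carries the inner product of the input with column $j$ of $E$. Both $E$ and $g$ are shared by all kernels on the core, so they are fixed in advance. The front end is *universal* if every ternary kernel satisfies
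$$
W(K)=E\,M(g,C,\{s_i\})
$$
for some $C$ and some $\pm1$-valued strength functions.

**Theorem 3.1.** *There is a universal front end with $P+k$ lines in which $E$ is binary and a single strength function serves all neurons and kernels. Conversely, a universal front end that uses $F$ different strength functions in total has*
$$
L\ \ge\ P+k-\log F\ \ge\ P+k-4 .
$$

**Example 1.** The construction uses the cells where $W(K)$ is zero. In one dimension, take inputs $x_1,\dots,x_4$ on positive lines and kernels of length two. Add negative lines carrying $x_1+x_3$ and $x_2+x_4$. The kernel $(1,-1)$ on the middle window is computed as
$$
x_2-x_3=x_1+x_2-(x_1+x_3).
$$

**Example 2.** For a $15\times15$ input and $3\times3$ kernels, the theorem uses 234 lines, against 450 for duplication. The nine extra lines carry counts rather than single spikes. These counts do not depend on the kernel, and the cost of producing them is not included.

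For a single window we have $P=k$, so duplication is optimal to within four cells. The next section shows that this conclusion survives in a much stronger model.

## 4 Arbitrary codes

Let $c\in\{0,1\}^B$ be the contents of $B$ cells. An *$R$-level read*, for $R\ge2$, is specified by a vector $y\in\mathbb R^B$ and a partition of the real line into at most $R$ intervals. It returns the interval containing $\langle y,c\rangle$. A threshold neuron has $R=2$, and an analog-to-digital converter has larger $R$.

A *scheme* with parameters $(B,a,t,R)$ serves a set of $N$-tuples of ternary kernels. It consists of:

1. an arbitrary map sending each served tuple $(K_1,\dots,K_N)$ to a word $c\in\{0,1\}^B$ and a *label* of $a$ bits;
2. for each label, each $i\le N$ and each $x\in\{0,1\}^k$, a decision tree that makes at most $t$ adaptive $R$-level reads of $c$.

For every served tuple, the tree for its label must output the spike $\mathbf 1[\langle K_i,x\rangle\ge0]$.

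The label accounts for any other configuration that depends on the kernels, such as types, strengths, thresholds and routing. The model includes networks of cores with threshold neurons, because each new spike is a two-level read of $c$ once the earlier spikes are known.

### 4.1 All kernels

**Theorem 4.1.** *For every $0<\varepsilon<1$ there are $\delta>0$ and $k_0$ such that the following holds for all $k\ge k_0$ and $N\ge1$. If a scheme serves all $N$-tuples of ternary kernels with $B\le(2-\varepsilon)Nk$ cells, then*
$$
\frac aN+t\log(RNk)\ \ge\ \delta k. \tag{1}
$$

**Example 3.** Take $N=1$, $a=0$ and $R=2k+1$. With $2k$ cells, duplication needs one read. With $\lceil k\log3\rceil$ cells, the whole word can be recovered by $O(k/\log k)$ reads, since $O(B/\log B)$ subset counts determine any $B$-bit word [9]. Hence the optimal number of reads is $\Theta(k/\log k)$ throughout the range $\lceil k\log 3\rceil\le B\le(2-\varepsilon)k$.

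The difficulty lies in the inner product. An individual weight can be extracted from the five-per-byte code with one read.

### 4.2 Random kernels

For $0<p<1$, a *$p$-random* kernel has independent entries, equal to $0$ with probability $p$ and to each of $\pm1$ with probability $(1-p)/2$.

**Theorem 4.2.** *Fix $0<p<1$.*

*(a) For every $0<\varepsilon<1$ there are $\delta>0$ and $k_0$ such that the following holds for all $k\ge k_0$ and $N\ge1$. If a scheme with $B\le(2-p-\varepsilon)Nk$ cells serves $N$ independent $p$-random kernels with probability at least $1/2$, then (1) holds.*

*(b) For large $k$, there is a front end for a single window with at most $(2-p^2/40)k$ lines that represents a $p$-random kernel with probability $1-o(1)$. It uses a single strength function, and so gives a scheme with $a=0$ and $t=1$.*

Theorem 4.1 is part (a) with both parameters set to $\varepsilon/2$. The rate $2-p$ is that of the layout in [6], which stores a presence bit for each weight and a sign for each nonzero weight. Part (a) says that a crossbar with few reads cannot beat this rate, however compressible the presence bits are.

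## 5 Results

Table 1 gives the asymptotic number of cells per weight for one kernel. Here "few reads" means $t\log(Rk)=o(k)$ and $a=o(k)$, and $H_2$ is the binary entropy function.

| Kernels served | Ordinary memory | Crossbar, few reads: necessary | Crossbar, one read: sufficient |
|---|---|---|---|
| All | $\log3$ | $2$ | $2$ (duplication) |
| Uniformly random | $\log3$ | $5/3$ | $2-1/360$ |
| $p$-random | $H_2(p)+1-p$ | $2-p$ | $2-p^2/40$ |

*Table 1: Cells per weight.*

The lower bound for random kernels exceeds their entropy for every $p\ne1/2$. In particular, the customary rate of $1.6$ bits per weight is unattainable with few reads even for typical uniformly random kernels.

## 6 Conclusions

Giving up kernels, as in [3], is necessary for any constant-factor saving on two cells per weight that keeps evaluation exact and fast. For convolution, however, the required overhead in lines is only the size of the kernel.

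Theorem 4.1 is asymptotic. Our proof gives $\delta=2^{-2^{O(\varepsilon^{-1}\log(2/\varepsilon))}}$, so at the size of present cores only Theorem 3.1 is informative. For $R=2$, a logarithmic factor separates (1) from the trivial bound of $O(k)$ reads. We have not determined the exact rate for random kernels.

## 7 Appendix

### 7.1 Proof of Theorem 3.1

*Construction.* Divide the inputs into $k$ classes according to row modulo $l$, column modulo $l$, and channel. Every window meets every class exactly once. Give each input a line of strength $+1$, and give each class a line of strength $-1$ carrying the sum of the class.

Fix a window and a class, and let $x$ be their common input. If the weight of $x$ is $0$, connect nothing. If it is $+1$, connect the line of $x$. If it is $-1$, connect the class line and the lines of all other inputs in the class. Doing this for every class produces the required column of $W(K)$.

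*Lower bound.* Let $\Lambda$ be the additive group generated by the columns of $E$. It is finitely generated and torsion-free, hence free of some rank $\rho$. Kernels with a single nonzero entry show that $\mathbb Z^P\subseteq\Lambda$, so $\rho\ge P$. The map
$$
\mathbb F_2^L\to\Lambda/2\Lambda\cong\mathbb F_2^\rho,\qquad c\mapsto Ec+2\Lambda,
$$
is linear and onto. Its fibers therefore have size at most $2^{L-P}$.

Consider the first column of $W(K)$ for the $2^k$ kernels with no zero entry. These columns are distinct, and they are congruent modulo $2\mathbb Z^P\subseteq2\Lambda$. Each has the form $E(s(g)\circ c)$ with $c$ binary, and this vector is congruent to $Ec$ modulo $2\Lambda$. All the words $c$ thus lie in one fiber, giving $2^k\le F\,2^{L-P}$. Finally, $F\le16$. ∎

### 7.2 An entropy inequality

The preceding proof rests on the fact that a subgroup of $\mathbb Z^{q+B}$ that projects injectively to $\mathbb Z^B$ meets at most $2^B$ residue classes modulo 2. We need a version for sets that are only weakly additive, with leading constant still equal to one.

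Reduction modulo 2 is used to control dimension by Green, Manners and Tao [10], following earlier work of Manners. Step 1 below uses the sum-and-difference device familiar from Gaussian extremal problems [11]. Step 2 adapts the entropic Ruzsa triangle inequality in the form of [10, Lemma 1.1].

For a vector $Y\in\mathbb Z^q\times\mathbb Z^B$, write $Y=(Y',Y'')$.

**Lemma 7.1.** *Let $h,r\ge1$ be integers and $J=2^r$. Let $A$ be a finitely supported random vector in $\mathbb Z^q\times\{0,\dots,h\}^B$ that lies in each residue class modulo 2 with probability at most $2^{-d}$. Suppose that the sum $S$ of $J$ independent copies of $A$ satisfies $\Pr[S'=\phi(S'')]\ge2^{-D}$ for some function $\phi$. Then*
$$
d\ \le\ B\Big(1+\frac{\log(19h^2)}r\Big)+6\cdot2^JD .
$$

*Proof.* Take $2J$ independent copies $A_i^0,A_i^1$, for $1\le i\le J$. Let $\mathcal E$ be the event that all $2^J$ sums $\sum_iA_i^{\omega_i}$, for $\omega\in\{0,1\}^J$, satisfy $Y'=\phi(Y'')$. Applying Cauchy–Schwarz once for each index $i$ gives
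$$
\Pr[\mathcal E]\ge2^{-\Delta},\qquad \Delta=2^JD .
$$
From now on we condition on $\mathcal E$. The conditioned law is invariant under permuting the indices $i$ and under exchanging $A_i^0$ with $A_i^1$ for any $i$. Its density with respect to the original product law is at most $2^\Delta$.

Define
$$
S_j=\sum_{i\le j}A_i^0,\qquad S_j^*=\sum_{i\le j}A_i^1,\qquad T_j=S_j-S_j^* .
$$
We use three facts about Shannon entropy.

- **(i)** If $Y$ and $Z$ depend on disjoint sets of the $2J$ copies, then $I(Y;Z)\le\Delta$. Indeed, mutual information is at most the relative entropy of the joint law with respect to any product law, including the unconditioned one.
- **(ii)** $H(T_j\bmod2)\ge d-\Delta$, because every residue class has probability at most $2^{\Delta-d}$.
- **(iii)** If $Y_1$ and $Y_2$ each determine $Y_0$, then $H(Y_1)+H(Y_2)\ge H(Y_1,Y_2)+H(Y_0)$. This is submodularity.

Put $\beta=d/2-\Delta$.

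*Step 1: growth of differences.* For $2j\le J$, let $Y=T_j$ and $Z=T_{2j}-T_j$. By symmetry, $Z$ has the law of $T_j$, and both $Y+Z$ and $Y-Z$ have the law of $T_{2j}$. Each of $Y\pm Z$ determines $T_{2j}\bmod2$, and together they determine $(Y,Z)$. Thus
$$
2H(T_{2j})\ \ge\ H(Y,Z)+H(T_{2j}\bmod2)\ \ge\ 2H(T_j)+d-2\Delta .
$$
Since $H(T_1)\ge2\beta$ by (ii), we obtain
$$
H(T_{2^i})\ge(i+2)\beta\qquad(0\le i\le r). \tag{2}
$$

*Step 2: growth of sums.* Now let $Z=S_{2j}-S_j$, which has the law of $S_j$. Both $S_j+Z$ and $S_j^*+Z$ have the law of $S_{2j}$. The pairs $(S_j+Z,\,S_j^*+Z)$ and $(S_j,S_j^*)$ each determine $T_j$, and together they determine $(S_j,S_j^*,Z)$. By (iii) and (i),
$$
\begin{aligned}
2H(S_{2j})+H(S_j,S_j^*)&\ge H(S_j,S_j^*,Z)+H(T_j)\\
&\ge H(S_j,S_j^*)+H(S_j)-\Delta+H(T_j).
\end{aligned}
$$
Combining this with (2) gives
$$
2H(S_{2^{i+1}})\ge H(S_{2^i})+(i+2)\beta-\Delta .
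$$
Starting from $H(S_1)\ge0$, induction yields $H(S_{2^i})\ge i\beta-\Delta$. In particular,
$$
H(S_J)\ge r\beta-\Delta. \tag{3}
$$

*Step 3: an upper bound.* On $\mathcal E$, the vector $S_J$ is determined by $S_J''$. Hence, by (i),
$$
H(S_J)=H(S_J'')\le H(S_J''\mid S_J^*)+\Delta\le H(T_J'')+\Delta .
$$
Each coordinate of $T_J''$ is a sum of $J$ terms of absolute value at most $h$. The exchange symmetry makes these terms centered and uncorrelated, so the coordinate has variance at most $Jh^2$.

An integer-valued variable of variance $\sigma^2$ has entropy at most $\frac12\log\big(2\pi e(\sigma^2+\frac1{12})\big)$, as one sees by adding independent uniform noise on $[0,1]$ and comparing with a Gaussian. Summing over coordinates,
$$
H(S_J)\le\frac B2\big(r+\log(19h^2)\big)+\Delta. \tag{4}
$$
Inequalities (3) and (4) give $d\le B\big(1+\log(19h^2)/r\big)+(2+4/r)\Delta$, which proves the lemma. ∎

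### 7.3 Codes with inexpensive characters

Write $\mathrm e(\theta)=\exp(2\pi\sqrt{-1}\,\theta)$. A function on $\{0,1\}^B$ has *cost at most $\kappa$* if it equals a finite sum
$$
\sum_j\alpha_j\,\mathrm e(\langle\xi_j,c\rangle),\qquad \xi_j\in\mathbb R^B,\quad\sum_j|\alpha_j|\le\kappa .
$$
Cost bounds add under sums and multiply under products.

The next proof uses the principle, in the spirit of Beurling and Helson [12], that a map pulling characters back to inexpensive functions has additive structure. Let $\nu$ be the $p$-random law on $\{-1,0,1\}^q$.

**Lemma 7.2.** *For $0<p<1$ and $\varepsilon>0$ there are an integer $Q$ and $\eta>0$ such that the following holds for all large $q$. Let $\mathcal W\subseteq\{-1,0,1\}^q$ satisfy $\nu(\mathcal W)\ge2^{-\eta q}$, and let $c:\mathcal W\to\{0,1\}^B$ be injective. Suppose that for every character $\chi$ of $\mathbb Z_Q^q$ there is a function $f_\chi$ of cost at most $2^{\eta q}$ with $f_\chi(c(w))=\chi(w)$ on $\mathcal W$. Then $B>(2-p-\varepsilon)q$.*

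*Proof.* We may assume $B\le2q$. Choose positive integers $h$ and then $r$ so that
$$
\log(1+|1-2p|^h)\le\varepsilon/5,\qquad 2\log(19h^2)/r\le\varepsilon/5 .
$$
Set $J=2^r$ and $Q=2hJ+1$. We take $\eta$ sufficiently small in terms of these constants.

Delete from $\mathcal W$ all vectors with more than $(p+\varepsilon/5)q$ zeros. By Hoeffding's inequality their total probability is at most $\exp(-2\varepsilon^2q/25)$, so we still have $\nu(\mathcal W)\ge2^{-2\eta q}$. Draw $w,w_1,\dots,w_h$ independently from $\nu$ conditioned on $\mathcal W$, and put
$$
A=\sum_{i=1}^h\big(w_i,c(w_i)\big).
$$
We verify the two hypotheses of Lemma 7.1.

*Residue classes.* Let $\bar\nu$ be the image of $\nu$ modulo 2, and fix a residue class $(u,v)$. Given $w_2,\dots,w_h$, the congruence $A''\equiv v$ determines the binary word $c(w_1)$. By injectivity it leaves at most one choice of $w_1\in\mathcal W$.

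Under $\nu$, the signs of a vector are uniform given its support. So if this choice also satisfies $A'\equiv u$, then
$$
\nu(w_1)\le2^{-(1-p-\varepsilon/5)q}\;\bar\nu(u-w_2-\dots-w_h).
$$
Summing over $w_2,\dots,w_h$ produces the $h$-fold convolution of $\bar\nu$, whose values are at most $\big((1+|1-2p|^h)/2\big)^q$. Conditioning the $h$ vectors on $\mathcal W$ costs a factor of at most $2^{2h\eta q}$. Hence $\Pr[A\equiv(u,v)]\le2^{-d}$ with
$$
d=(2-p-2\varepsilon/5-2h\eta)\,q .
$$

*Predicting sums.* For every $\chi$ we have $\mathbb E\,\overline{\chi(w)}f_\chi(c(w))=1$. Expanding $f_\chi$ gives a frequency $\xi$ with
$$
\big|\mathbb E\,\overline{\chi(w)}\,\mathrm e(\langle\xi,c(w)\rangle)\big|\ge2^{-\eta q}.
$$
Let $S$ be a sum of $J$ independent copies of $A$, and thus of $hJ$ independent copies of $(w,c(w))$. Then
$$
\big|\mathbb E\,\overline{\chi(S')}\,\mathrm e(\langle\xi,S''\rangle)\big|\ge2^{-hJ\eta q}.
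$$
Conditioning on $S''$ and applying Cauchy–Schwarz eliminates $\xi$:
$$
\mathbb E\,\big|\mathbb E[\chi(S')\mid S'']\big|^2\ge2^{-D},\qquad D=2hJ\eta q .
$$
The coordinates of $S'$ lie in $[-hJ,hJ]$, so $S'$ is determined by its residue modulo $Q$. Averaging over $\chi$ and using Parseval's identity,
$$
\mathbb E\sum_{z}\Pr[S'=z\mid S'']^2\ge2^{-D}.
$$
Let $\phi(S'')$ be a most likely value of $S'$ given $S''$. The largest of a set of probabilities summing to one is at least the sum of their squares, so $\Pr[S'=\phi(S'')]\ge2^{-D}$.

Lemma 7.1 now gives
$$
(2-p-2\varepsilon/5-2h\eta)\,q\ \le\ B+\varepsilon q/5+12hJ2^J\eta q .
$$
For small $\eta$ this implies $B>(2-p-\varepsilon)q$. ∎

### 7.4 Proof of Theorem 4.2(a)

Take $Q$ and $\eta$ from Lemma 7.2 with parameters $p$ and $\varepsilon/4$. Suppose that (1) fails. We derive a contradiction when $\delta$ is small and $k$ is large, in terms of $p$ and $\varepsilon$ only.

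*The cost of a spike.* Every threshold function on $\{0,1\}^B$ has a representation with integer weights of size $2^{O(B\log B)}$ [13]. It is therefore the indicator of an interval in $\mathbb Z_G$, for some $G=2^{O(B\log B)}$, evaluated at an integer linear form in $c$. The Fourier coefficient of an interval has absolute value at most $1$ at frequency $0$, and at most $1/(2|j|)$ at frequency $j$ for $0<|j|\le G/2$. A threshold function thus has cost $O(B\log B)$.

The indicator of one outcome of a read is a difference of two threshold functions. The output of a tree is a sum of at most $R^t$ products of at most $t$ such indicators. Since $B\le2Nk$, every tree in the scheme computes a function of cost at most
$$
\kappa=(RNk)^{C_0t}\le2^{C_0\delta k},
$$
where $C_0$ is an absolute constant.

*Fixing part of each kernel.* Put $\gamma=\varepsilon/10$ and $b=\lceil(1-p)\gamma k/4\rceil$. Call the first $\lceil\gamma k\rceil$ entries of a kernel its *head*. A head is *good* if it has at least $b$ entries of each sign, and *bad* otherwise.

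For large $k$, a head is bad with probability at most $\gamma/4$. By Markov's inequality, more than $\gamma N$ heads are bad with probability at most $1/4$. So with probability at least $1/4$, the tuple is served and has at most $\gamma N$ bad heads.

Reveal all heads, and then all entries of the kernels with bad heads. The remaining entries are still independent and $p$-random. By averaging, we can fix the revealed entries and a label with two properties:

- the number $q$ of remaining entries is at least $(1-3\gamma)Nk$;
- the set $\mathcal W$ of completions $w$ served with this label has $\nu(\mathcal W)\ge2^{-a-2}$.

Since $a<\delta Nk$, we have $\nu(\mathcal W)\ge2^{-\eta q}$. Write $c(w)$ for the stored word.

*From spikes to characters.* Let $I$ be a set of at most $b$ remaining entries of one kernel $K_i$, and put $v=\sum_{j\in I}w_j$. For an integer $\theta$ with $|\theta|\le b$, let $x$ select the entries of $I$ together with $|\theta|$ head entries whose sign is opposite to that of $\theta$. Then $\langle K_i,x\rangle=v-\theta$.

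Consequently $\mathbf 1[v\ge\theta]$ agrees on $\mathcal W$ with a function of $c(w)$ of cost at most $\kappa$. Taking $|I|=1$ shows that $c$ is injective. Moreover, for any function $f$ with $|f|\le1$, the identity
$$
f(v)=f(-b)+\sum_{\theta=1-b}^{b}\big(f(\theta)-f(\theta-1)\big)\mathbf 1[v\ge\theta]
$$
expresses $f(v)$ as a function of $c(w)$ of cost at most $1+4b\kappa\le5k\kappa$.

Now let $\chi(w)=\mathrm e(\langle z,w\rangle/Q)$ with $z\in\mathbb Z_Q^q$. Partition the remaining entries of each kernel into sets of size at most $b$ on which $z$ is constant. This takes at most $Q+k/b\le C_1$ sets per kernel, where $C_1$ depends only on $p$ and $\varepsilon$. The character is a product of one factor $f(v)$ for each set. It therefore agrees on $\mathcal W$ with a function of $c(w)$ of cost at most
$$
(5k\kappa)^{C_1N}\le2^{C_1N(\log(5k)+C_0\delta k)}\le2^{\eta q}.
$$
Lemma 7.2 applies and gives
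$$
B>(2-p-\varepsilon/4)(1-3\gamma)Nk>(2-p-\varepsilon)Nk,
$$
a contradiction. This proves Theorem 4.2(a), and with it Theorem 4.1. ∎

### 7.5 Proof of Theorem 4.2(b)

Duplication writes $K=y-z$ with $y$ and $z$ binary. A nonzero entry of $K$ fixes the corresponding entry of $y$, while a zero leaves it free. As in erasure quantization [14], we use this freedom to place $y$ in a fixed space of smaller dimension. Here that space must be affine over the reals.

Let $b$ be an even integer with $10/p^2\le b\le12/p^2$, and let $v$ be the largest even integer with $3vb/2\le k$. For every large even $v$ there is a cubic graph on $v$ vertices of girth at least $\frac12\log v$ [15]. Subdivide each of its edges into $b$ edges. The result is a bipartite graph $\Gamma$, whose edges we orient arbitrarily and identify with distinct entries of $K$. The leftover entries receive two lines each.

If $K_e\neq0$, give the edge $e$ length $K_e$ forwards and $-K_e$ backwards. If $K_e=0$, give it length $1$ in both directions. Traversing an edge and returning then has nonnegative length.

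A simple cycle of $\Gamma$ has $jb$ edges for some $j\ge\frac12\log v$. In either direction of traversal, their lengths are independent $\pm1$ variables of mean $p$. By Hoeffding's inequality, the total is negative with probability at most $\exp(-p^2jb/2)\le\exp(-5j)$. There are at most $v3^j$ such directed cycles. Hence a negative cycle exists with probability at most
$$
\sum_{j\ge\frac12\log v}v\,\big(3\exp(-5)\big)^j=o(1).
$$

Suppose there is none. Let $\varphi$ be the shortest-path distance from a fixed root in each component, and let $\nabla\varphi(e)$ be its increment along $e$. The triangle inequalities in the two directions give $\nabla\varphi(e)=K_e$ when $K_e\ne0$, and $|\nabla\varphi(e)|\le1$ otherwise. Since $\Gamma$ is bipartite and all lengths are odd, every increment is odd. Therefore
$$
y=\tfrac12(1+\nabla\varphi)\qquad\text{and}\qquad z=y-K
$$
are binary vectors indexed by the edges.

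Fix a spanning forest $\mathcal F$ of $\Gamma$. The increments on $\mathcal F$ determine all the others linearly. So there are vectors $E_0$ and $E_e$, for $e\in\mathcal F$, independent of $K$, such that on the edges of $\Gamma$
$$
K=E_0+\sum_{e\in\mathcal F}y_eE_e-\sum_ez_e\mathbf 1_e ,
$$
where $\mathbf 1_e$ is the unit vector at $e$. Put $E_0$ and the $E_e$ on lines of strength $+1$, and the unit vectors on lines of strength $-1$.

The forest omits at least $v/2+1$ edges. The number of lines is thus at most
$$
2k-\frac v2\ \le\ 2k-\frac{p^2k}{36}+1\ \le\ \Big(2-\frac{p^2}{40}\Big)k
$$
for large $k$. ∎
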